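# A Quadratic Sample Lower Bound and a Memory Threshold for Mean-Variance Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

The mean-variance function is a standard objective for risk-averse sequential decisions, and policy search methods usually optimize it over Markov policies. The finite-sample guarantee of Liu et al. [2018] for this problem concerns stationary points. We determine the cost of strengthening such a guarantee to global optimality when computation is free. With $S$ states, $A$ actions, returns in $[0,1]$, risk parameter $\lambda\ge1$, and a horizon of order at least $\log_AS$, finding an $\varepsilon$-optimal Markov policy takes $\widetilde\Theta(\lambda^2S^2A/\varepsilon^2)$ episodes. The lower bound has no logarithmic loss, holds with a generative model, and exceeds the risk-neutral rate by a factor of $S$. We then show how much memory the returned policy needs to avoid this factor. The cost remains quadratic in $S$ with $c\sqrt{\lambda/\varepsilon}$ memory states, even if the policy only has to match the best Markov policy. It becomes nearly linear with $6\sqrt{\lambda H/\varepsilon}$ memory states, where $H$ is the horizon.

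## 1 Introduction

Investors and engineers often care about the spread of a return as well as its mean. In reinforcement learning (RL), this concern is commonly expressed by subtracting a multiple of the variance from the expected return. Tamar et al. [2012] and Prashanth and Ghavamzadeh [2013] optimize such objectives with multi-time-scale methods. Liu et al. [2018] use the Legendre-Fenchel dual of the squared mean to obtain a block coordinate ascent method, whose expected squared gradient norm is $O(1/\sqrt N)$ after $N$ episodes. All of these methods search over Markov policies $\pi(a|s)$, and their guarantees are local.

The known obstacle to a global guarantee is computational: mean-variance planning over Markov policies is strongly NP-hard [Mannor and Tsitsiklis, 2011]. This leaves open whether global optimality also requires more *data*. Existing results suggest that it might not. Risk-neutral RL needs only $\widetilde O(SA/\varepsilon^2)$ samples, up to horizon factors [Azar et al., 2013]. Wang et al. [2024] obtain the corresponding regret rate for optimized certainty equivalents, a family that includes mean-variance. Their method, like that of Chávez and Li [2026], augments the state and returns a history-dependent policy. A lower bound of order $S^2A/\varepsilon^2$ is known for reward-free exploration [Jin et al., 2020], but there the learner must succeed for every reward function at once. We know of no lower bound superlinear in $S$ for mean-variance optimization with one known reward function.

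We prove three results. **1)** Finding an $\varepsilon$-optimal Markov policy requires $\Omega(\lambda^2S^2A/\varepsilon^2)$ samples, and this is tight up to logarithms. The rate is that of learning the whole transition kernel. Markov policies are therefore statistically harder to optimize than the larger class of history-dependent policies. **2)** The dependence on $S$ falls from quadratic to nearly linear at a threshold in the memory of the returned policy. For bounded horizon, we locate this threshold at $\Theta(\sqrt{\lambda/\varepsilon})$ memory states. **3)** A block coordinate optimum over Markov policies can be found from nearly linearly many episodes. Thus the extra factor of $S$ is the price of asking for global optimality and a Markov policy together.

| Returned policy | Guarantee | Samples |
|---|---|---|
| Markov | no single time step can be improved by more than $\varepsilon$ | $\widetilde O(\lambda^3SA/\varepsilon^3)$ |
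| Markov | within $\varepsilon$ of the best Markov policy | $\widetilde\Theta(\lambda^2S^2A/\varepsilon^2)$ |
| $M\le2^{-10}\sqrt{\lambda/\varepsilon}$ memory states | within $\varepsilon$ of the best Markov policy | $\Omega_M(S^2A)$ |
| $M\ge6\sqrt{\lambda H/\varepsilon}$ memory states | within $\varepsilon$ of every policy | $\widetilde O(\lambda^2H^2SA/\varepsilon^2)$ |

Section 2 fixes the model and reviews the ideas we build on. Section 3 constructs the hard instances, and Section 4 states the lower and upper bounds. The proofs omitted from the main text are given in full in Appendices A and B.

## 2 Backgrounds

We first define the learning problem and then recall the facts about constraint satisfaction that motivate the construction.

### 2.1 Risk-Sensitive Reinforcement Learning

Let $\mathfrak M(S,A,H)$ be the following class of episodic Markov decision processes (MDPs). There are $A\ge2$ actions and at most $S$ nonterminal states in total, divided into at most $H$ nonempty layers $\mathcal S_1=\{s_1\},\mathcal S_2,\dots$. Each transition leads to the next layer, and the last layer leads to the terminal state $s^*$. The rewards $r(s,a)$ are nonnegative and sum to at most one along every path of positive probability from any state. The layers and rewards are known, and the kernel $P$ is unknown.

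For the return $R$ of an episode, the objective is

$$
J_\lambda(\pi)=\mathbb E_\pi[R]-\lambda\operatorname{Var}_\pi(R)=\max_{y\in[0,1]}\mathbb E_\pi[u_y(R)],\qquad u_y(R):=R-\lambda(R-y)^2. \tag{1}
$$

The second expression is the Legendre-Fenchel formulation of Liu et al. [2018], up to scaling, an additive constant, and a shift of $y$. Unless stated otherwise, $\lambda\ge1$ and $0<\varepsilon\le\lambda$. The letters $c$ and $C$ denote positive universal constants.

An *$M$-state controller* carries a memory state in $[M]=\{1,\dots,M\}$. It chooses an action from the current state and memory. It then updates the memory from these three quantities and the next state. These rules and the initial memory may use fresh randomness. Let $\Pi_M$ be the set of such controllers, so that $\Pi_1$ consists of the stochastic Markov policies. Our benchmark is

$$
J^*_\lambda:=\max_{\pi\in\Pi_1}J_\lambda(\pi).
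$$

No state is visited twice in an episode, so all random choices of a controller can be drawn in advance. Each member of $\Pi_M$ is therefore a mixture of deterministic members of $\Pi_M$. Since (1) is convex in the law of $R$, a deterministic policy attains $J^*_\lambda$.

A *query* to a generative model returns a draw from $P(\cdot|s,a)$ for a chosen pair $(s,a)$. In our lower bounds, a *sample* is either one query or one whole episode under any behavior. The learner may mix the two adaptively, up to a budget of $N$ samples, and has unlimited computation.

### 2.2 Planted Constraint Satisfaction

Mannor and Tsitsiklis [2011, Theorem 4] encode satisfiability in an MDP. A clause state pays a reward, and a later variable state must cancel it without knowing the clause. We use this cancellation idea.

We also use a principle from property testing [Bogdanov et al., 2002]: a sparse linear system with a planted solution can look like a system with random right-hand sides until linearly many equations have been seen. Finally, as in Jin et al. [2020], a tree of states gives access to order $SA$ independent subproblems. We prove the versions of these facts that we need.

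## 3 Instance Design

This section explains what a hard instance must achieve, converts a simple game into an MDP, and specifies two versions of the game.

### 3.1 Problem Formulation

Consider order $SA$ *arms*, each an unknown distribution over order $S$ next states. It is not enough that a good continuation for one arm takes order $S/\varepsilon^2$ samples to learn. The learner might identify a good arm cheaply and pay this cost only once. We need it to take order $S/\varepsilon^2$ samples even to decide whether an arm *has* a good continuation. Each arm will therefore encode a linear system, and only one system will have a planted solution.

The mean return creates a second difficulty. A policy may prefer to collect a large reward instead of cancelling an earlier one. We remove this incentive exactly, using a random sign at the first payment and a calibrated amount of noise at the second.

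### 3.2 Reformulation as a Cancellation Game

Fix $q\ge2$ and identify $\mathbb Z_q$ with $\{0,\dots,q-1\}$. The game has $K$ arms, a set $\mathcal C$ of *senders*, and $2n$ *receivers* $(v,\sigma)\in[n]\times\{\pm1\}$. It is played in three steps.

1. The player chooses an arm $i$, and a sender is drawn from an unknown distribution $P_i$ on $\mathcal C$.
2. At the sender, the player chooses $a\in\mathbb Z_q$. A pair $(v,b)\in[n]\times\mathbb Z_q$ is drawn from a distribution determined by the sender and $a$. An independent fair sign $\sigma$ is drawn at the same time.
3. At receiver $(v,\sigma)$, the player chooses an answer $z\in\mathbb Z_q$.

The *discrepancy* is the integer $D=\sigma(b-z)$, with no reduction modulo $q$.

To implement a choice among $X\ge2$ options, we use a *selector*. It has $d=\lceil\log_AX\rceil$ layers, of sizes $\lceil X/A^d\rceil,\dots,\lceil X/A\rceil$, and pays no reward. The state-action pairs of each layer are mapped deterministically onto the next layer. Those of the last layer are mapped onto the options. A selector has at most $2X/A+d$ states.

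The MDP has one selector for the arms, one for each sender, and one for each receiver. Put $\gamma=1/(9q)$ and

$$
X_1=\gamma\Big(\frac q2+\sigma\Big(b-\frac{q-1}2\Big)\Big),\qquad X_2=\gamma\Big(\frac q2-\sigma\Big(z-\frac{q-1}2\Big)\Big).
$$

Between Steps 2 and 3, the process visits a state $(v,\sigma,b)$ that pays $X_1$. After Step 3, a new fair sign $\sigma'$ is drawn. The process then visits a final state $(\sigma,z,\sigma')$ that pays

$$
X_2+\frac13+\sigma'\sqrt{X_2/\lambda}. \tag{2}
$$

Actions have no effect at the two payment states.

**Lemma 1 (Embedding).** *Let $K=AK_0$ for a positive integer $K_0$. The MDP has at most $3K_0+2q|\mathcal C|+10qn$ states and has $\lceil\log_AK\rceil+2\lceil\log_Aq\rceil+2$ layers. Its rewards are nonnegative and sum to at most one. Every policy, including a history-dependent one, satisfies*

$$
J_\lambda(\pi)=\frac7{18}-\lambda\gamma^2\operatorname{Var}_\pi(D). \tag{3}
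$$

*Proof.* The arm selector has at most $2K_0+1+\lceil\log_2K_0\rceil\le3K_0$ states. Each of the other $|\mathcal C|+2n$ selectors has at most $2q$ states, and there are $2qn+4q$ payment states. Adding the states and the depths gives the two counts.

Both $X_1$ and $X_2$ lie in $[0,1/9]$. Hence (2) is nonnegative and the total reward is at most $8/9$.

Since $\sigma$ is independent of $b$, we have $\mathbb EX_1=1/18$. Moreover, $X_1+X_2=1/9+\gamma D$, and $\sigma'$ is independent of $(X_1,X_2)$. It follows that

$$
\mathbb ER=\frac7{18}+\mathbb EX_2,\qquad \operatorname{Var}(R)=\gamma^2\operatorname{Var}(D)+\frac{\mathbb EX_2}{\lambda}.
$$

Substituting into (1) gives (3). ∎

### 3.3 Planted and Null Arms

Fix $k\ge2$ and let $m=8qn$. Draw an array $G=(v_{jl})_{j\in[m],\,l\in[k]}$ with independent uniform entries in $[n]$. We call $j$ a *slot*. All arms share $G$, and the learner is given $G$. Let $W=\{\omega\in\mathbb Z_q^k:\omega_1=0\}$. There are two kinds of sender.

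* A *clause sender* $(j,\omega)\in[m]\times W$, on action $a$, draws $l$ uniformly from $[k]$ and emits $(v_{jl},\ a+\omega_l\bmod q)$.
* A *check sender* $v\in[n]$, on action $a$, emits $(v,a)$.

An arm is specified by a hidden *table* $w=(w_1,\dots,w_m)\in W^m$ and two public parameters $\alpha,\rho\in(0,1]$. It first draws a uniform slot $j$. With probability $1-\alpha$, it moves to the check sender $v_{jl}$ for a uniform $l$. With probability $\alpha$, it moves to a clause sender $(j,\omega)$. Here $\omega=w_j$ with probability $\rho$, and otherwise $\omega$ is drawn uniformly from $W$.

A *planted* table is obtained by drawing a uniform labeling $\phi\in\mathbb Z_q^n$ and setting

$$
w_{jl}=\phi_{v_{jl}}-\phi_{v_{j1}}\bmod q.
$$

The other arms will carry *null* tables. These are uniformly random tables, conditioned on a likely event given in Lemma 2.

We use two designs. The last three columns define quantities used in Section 4.

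| Design | Memory | $q$ | $k$ | $\alpha$ | $\rho$ | $V_0$ | $\Gamma$ | $t_0$ |
|---|---|---|---|---|---|---|---|---|
| I | $M=1$ | $2$ | $2$ | $1/4$ | any | $(1-\rho)/16$ | $\rho/32$ | $n/(2^{18}\rho^2)$ |
| II | any $M$ | $16M$ | $\lceil\log_2q\rceil+2$ | $1$ | $1$ | $0$ | $1/8$ | $n/(32k^2)$ |

Design I weakens the signal through $\rho$, which gives the dependence on $\varepsilon$. Its check senders prevent a policy from profiting by shifting $\mathbb ED$. Design II uses an alphabet too large for the controller to remember.

## 4 Finite-Sample Analysis

Section 4.1 gives a lower bound common to both designs. Section 4.2 specializes it, and Section 4.3 gives the upper bounds. Throughout, $H_0:=3\lceil\log_AS\rceil+3$.

### 4.1 Finite-Sample Analysis of the Cancellation Game

The first lemma says that the planted arm is better than the others.

**Lemma 2 (Variance Gap).** *Fix either design and any array $G$. There is a set $\mathcal N_G\subseteq W^m$, of uniform probability at least $1-(2/e)^{qn}$, such that the following hold.*

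1. *Every deterministic controller in $\Pi_M$ has $\operatorname{Var}(D)\ge V_0$.*
2. *If such a controller chooses an arm whose table is in $\mathcal N_G$, then $\operatorname{Var}(D)\ge V_0+\Gamma$.*
3. *If an arm has a planted table, some Markov policy chooses it and has $\operatorname{Var}(D)=V_0$.*

The second says that this advantage is hard to detect.

**Lemma 3 (Indistinguishability).** *Fix either design and an integer $0\le t\le t_0$. Consider the joint law of $G$ and $t$ independent draws from one arm. The laws obtained from a planted table and from a uniform table are within total variation distance $1/16$.*

**Theorem 1.** *Fix either design and let $S\ge210q^{k+1}$. Set $K=A\lfloor S/6\rfloor$ and $n=\lfloor S/(42q^{k+1})\rfloor$. Suppose that a learner uses at most $Kt_0/8$ samples and returns $\hat\pi\in\Pi_M$. Then there is an MDP in $\mathfrak M(S,A,H_0)$ on which, with probability at least $5/8$,*

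$$
J_\lambda(\hat\pi)\le J^*_\lambda-\frac{\lambda\gamma^2\Gamma}2 .
$$

*Proof Sketch.* **(I)** We plant one arm and draw the other tables from $\mathcal N_G$. By Lemmas 1 and 2, a good controller must choose the planted arm with probability above $1/2$. **(II)** By Lemma 3, the learner treats that arm almost like a null arm until it has sampled it more than $t_0$ times. **(III)** The budget allows this for at most one eighth of the arms. Appendix A contains the complete argument.

### 4.2 Lower Bounds for Mean-Variance Optimization

Our two main lower bounds follow by choosing the design.

**Theorem 2 (Markov Policies).** *Let $S\ge1680$, $H\ge H_0$, and $\varepsilon\le2^{-19}\lambda$. Suppose that on every MDP in $\mathfrak M(S,A,H)$, with probability at least $1/2$, a learner returns a Markov policy with $J_\lambda(\hat\pi)\ge J^*_\lambda-\varepsilon$. Then its budget satisfies*

$$
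N\ge c\,\frac{\lambda^2S^2A}{\varepsilon^2}.
$$

*Proof.* Use Design I with $\rho=2^{15}\varepsilon/\lambda\le1$. Then $\lambda\gamma^2\Gamma/2=\lambda\rho/20736>\varepsilon$. Theorem 1 forces $N>Kt_0/8=Kn\lambda^2/(2^{51}\varepsilon^2)$. Finally, $K\ge SA/12$ and $n\ge S/672$. ∎

**Theorem 3 (Bounded Memory).** *Let $M\ge1$, $q=16M$, and $k=\lceil\log_2q\rceil+2$. Let $S\ge210q^{k+1}$, $H\ge H_0$, and $\varepsilon\le2^{-19}\lambda/M^2$. Suppose that on every MDP in $\mathfrak M(S,A,H)$, with probability at least $1/2$, a learner returns $\hat\pi\in\Pi_M$ with $J_\lambda(\hat\pi)\ge J^*_\lambda-\varepsilon$. Then*

$$
N\ge c\,\frac{S^2A}{k^2q^{k+1}}.
$$

*Proof.* In Design II, $\lambda\gamma^2\Gamma/2=\lambda/(331776M^2)>\varepsilon$. Theorem 1 forces $N>Kn/(256k^2)$, where $K\ge SA/12$ and $n\ge S/(84q^{k+1})$. ∎

The benchmark in Theorem 3 is still the best *Markov* policy, although the learner may use memory.

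**Remark 1 (Variance constraints).** The constrained problem $\max\{\mathbb ER:\operatorname{Var}(R)\le\zeta\}$, from which Liu et al. [2018] start, is also hard. Take Design II with $M=1$ and delete the last term of (2), so that $\operatorname{Var}(R)=\gamma^2\operatorname{Var}(D)$. A Markov policy with zero variance exists. By the proof of Theorem 1, finding any feasible Markov policy nevertheless takes $\Omega(S^2A)$ samples when $\zeta\le2^{-19}$.

**Remark 2 (Parameter ranges).** For $0<\lambda<1$, take $\gamma=\lambda/(9q)$. Lemma 1 then holds with a different additive constant, and Theorems 2 and 3 hold with $\lambda^3$ in place of $\lambda$. A horizon of order $\log_AS$ is necessary for Theorem 2. Indeed, importance sampling from uniform actions evaluates all $A^S$ deterministic Markov policies with $\widetilde O(\lambda^2SA^H/\varepsilon^2)$ episodes, as in Kearns et al. [1999].

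### 4.3 Matching Upper Bounds

Theorem 2 is tight for every $H\ge H_0$, even without a generative model. The algorithm is a computationally inefficient application of optimistic model selection [Jaksch et al., 2010].

**Theorem 4.** *On $\mathfrak M(S,A,H)$, a Markov policy with $J_\lambda(\hat\pi)\ge J^*_\lambda-\varepsilon$ can be found with probability at least $3/4$ from*

$$
C\,\frac{\lambda^2S^2A}{\varepsilon^2}\log^2\frac{2SA\lambda}{\varepsilon}
$$

*episodes.*

The next result shows that the range of $M$ in Theorem 3 is optimal up to a factor $O(\sqrt H)$. Its algorithm is a sampled version of set-valued dynamic programming [Mannor and Tsitsiklis, 2011]. The memory bound comes from the classical quadratic rate for approximating a convex function by tangents [Rote, 1992].

**Theorem 5.** *Let $M=2\lceil2\sqrt{\lambda H/\varepsilon}\rceil\le6\sqrt{\lambda H/\varepsilon}$ and $\delta\in(0,1)$. There is an algorithm that makes*

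$$
B=\Big\lceil\frac{128\lambda^2H^2}{\varepsilon^2}\log\frac{4S^2AM}\delta\Big\rceil
$$

*queries per state-action pair and returns $\hat\pi\in\Pi_M$. With probability at least $1-\delta$, it satisfies $J_\lambda(\hat\pi)\ge J_\lambda(\pi)-\varepsilon$ for every history-dependent policy $\pi$.*

The horizon $H_0$ is bounded whenever $A$ is at least a fixed positive power of $S$. Theorems 3–5 then locate the threshold up to constants. For example, $H_0=6$ when $A=S$.

**Corollary 1 (Memory Threshold).** *Fix $\lambda$, $\varepsilon$, and $M$, and let $A=S\to\infty$ with $H=6$. Let $N_M$ be the smallest budget that suffices to return, with probability at least $3/4$, a controller in $\Pi_M$ of value at least $J^*_\lambda-\varepsilon$. Then*

$$
\frac{N_M}{SA}=\begin{cases}\widetilde\Theta(S)&\text{if }M\le2^{-10}\sqrt{\lambda/\varepsilon},\\ O(\log S)&\text{if }M\ge15\sqrt{\lambda/\varepsilon}.\end{cases}
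$$

Finally, we return to local guarantees. Call a Markov policy $\pi$ an *$\varepsilon$-block optimum* if no change to its decision rule $\pi_h$ on one whole layer improves $J_\lambda$ by more than $\varepsilon$. By (1), $J_\lambda$ is convex in each $\pi_h$. An $\varepsilon$-block optimum therefore satisfies the stationarity condition $\langle\nabla_{\pi_h}J_\lambda(\pi),\pi'_h-\pi_h\rangle\le\varepsilon$ for all $h$ and $\pi_h'$.

**Proposition 1.** *An $\varepsilon$-block optimum can be found with probability at least $3/4$ from $C\lambda^3SA\varepsilon^{-3}\log(2SA\lambda/\varepsilon)$ episodes.*

## 5 Conclusion

A local guarantee for mean-variance policy search cannot be made global by extra computation alone. Over tabular Markov policies and at fixed accuracy, the upgrade multiplies the required data by the number of states, up to logarithms. At bounded horizon, about $\frac12\log_2(\lambda/\varepsilon)$ bits of policy memory are necessary and sufficient to avoid this cost.

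Several questions remain. First, the factor $k^2q^{k+1}$ in Theorem 3 is quasi-polynomial in $M$, so that theorem is informative only for large $S$. Second, we do not know whether the factor $\sqrt H$ in the memory bound is necessary. Third, our bounds do not determine the dependence on $\lambda$ as $\lambda\to0$.

# Appendix

We write $d_{\mathrm H}^2(p,p')=1-\sum_x\sqrt{p(x)p'(x)}$ for the squared Hellinger distance. We use the standard inequalities

$$
\mathrm{TV}^2\le1-(1-d_{\mathrm H}^2)^2\le2d_{\mathrm H}^2\le\mathrm{KL}. \tag{4}
$$

## A Theoretical Analysis of the Hard Instances

### A.1 Proof of Lemma 2 for Design I

Identify $W$ with $\{0,1\}$ through its second coordinate. A labeling $z\in\{0,1\}^n$ *violates* the clause $(j,\omega)$ if $\omega\ne z_{v_{j1}}\oplus z_{v_{j2}}$. Let $f_w(z)$ be the fraction of slots $j$ for which $z$ violates $(j,w_j)$. A clause drawn from an arm with table $w$ is violated with probability

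$$
\frac{1-\rho}2+\rho f_w(z).
$$

At a violated clause, either action emits a pair with $b\ne z_v$ with probability exactly $1/2$. This also holds when $v_{j1}=v_{j2}$.

Fix a deterministic Markov policy that chooses this arm. Let $z_v$ be its answer at receiver $(v,+1)$. Let $I_v=1$ if it answers differently at $(v,-1)$, and let $I_v=0$ otherwise. Averaging over $\sigma$ gives

$$
|\mathbb E[D\mid v,b]|=\frac{I_v}2,\qquad
\mathbb E[D^2\mid v,b]=\begin{cases}\mathbf 1\{b\ne z_v\}&\text{if }I_v=0,\\ 1/2&\text{if }I_v=1.\end{cases}
$$

The variable $v$ has the same law after a check sender as after a clause sender. Write $\iota=\mathbb EI_v$ under this law.

After a check sender, we bound the conditional second moment below by $I_v/2$. After a clause sender, we bound it below by $\mathbf 1\{b\ne z_v\}-I_v/2$. Therefore

$$
\mathbb ED^2\ge\frac34\cdot\frac\iota2+\frac14\Big(\Pr(b\ne z_v\mid\text{clause})-\frac\iota2\Big)
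=\frac\iota4+\frac14\Pr(b\ne z_v\mid\text{clause}).
$$

Since $(\mathbb ED)^2\le\iota^2/4\le\iota/4$, we obtain

$$
\operatorname{Var}(D)\ge\frac18\Big(\frac{1-\rho}2+\rho f_w(z)\Big)=V_0+\frac\rho8f_w(z). \tag{5}
$$

This proves the first claim.

Let $\mathcal N_G$ consist of the tables with $f_w(z)\ge1/4$ for all $z$. For fixed $z$ and uniform $w$, the count $mf_w(z)$ is binomial with parameters $m$ and $1/2$. Hoeffding's inequality and a union bound give

$$
\Pr(w\notin\mathcal N_G)\le2^ne^{-m/8}=2^ne^{-2n}\le(2/e)^{2n}.
$$

The second claim follows from (5).

For a table planted with $\phi$, let both receivers $(v,\pm1)$ answer $\phi_v$. Let the check sender $v$ choose $\phi_v$, and let the clause sender $(j,\omega)$ choose $\phi_{v_{j1}}$. Then $\mathbb ED=0$. Also, $D^2=1$ exactly when the second position of a violated clause is drawn, and $D=0$ otherwise. Since $f_w(\phi)=0$, this event has probability $(1-\rho)/16=V_0$. ∎

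### A.2 Proof of Lemma 2 for Design II

The first claim is trivial because $V_0=0$. For the third, use the policy from the end of Section A.1. It gives $b=z=\phi_v$ in every episode, so $D=0$.

For the second claim, a *list system* assigns to each $v\in[n]$ a set $L_v\subseteq\mathbb Z_q$ of size at most $M$. It *covers* slot $j$ if some $a\in\mathbb Z_q$ satisfies

$$
(a+w_{jl}\bmod q)\in L_{v_{jl}}\quad\text{for at least }k/2\text{ positions }l.
$$

Let $\mathcal N_G$ consist of the tables for which every list system covers at most $m/2$ slots.

Fix a list system. If $a\in\mathbb Z_q$ and $w_j\in W$ are independent and uniform, then $(a+w_{jl}\bmod q)_{l\in[k]}$ is uniform on $\mathbb Z_q^k$. Each coordinate then lies in its list independently, with probability at most $M/q=1/16$. A union bound over $a$ and over sets of positions gives

$$
\Pr(\text{slot }j\text{ is covered})\le q\,2^k\,16^{-k/2}=q\,2^{-k}\le\frac14 .
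$$

For a uniform table, these events are independent across slots. By Hoeffding's inequality, more than $m/2$ of them occur with probability at most $e^{-m/8}=e^{-qn}$. There are at most $2^{qn}$ list systems, so $\Pr(w\notin\mathcal N_G)\le(2/e)^{qn}$.

Now fix a deterministic $M$-state controller that chooses an arm with table $w\in\mathcal N_G$. Its history before the sender is deterministic. Its choice at sender $(j,w_j)$ is therefore a fixed element $a_j$. Its answer at a receiver is determined by its memory on entering that receiver's selector. The possible answers at $(v,\sigma)$ thus form a set $L_{v,\sigma}$ of size at most $M$.

Condition on $\sigma$ and fix an integer $d$. The event $b-z=d$ implies

$$
b\in(L_{v,\sigma}+d)\cap\{0,\dots,q-1\}.
$$

As $v$ varies, these sets form a list system. At least half of the slots are not covered by it, and in such a slot the event has probability at most $1/2$. Hence $\Pr(b-z=d\mid\sigma)\le3/4$ for every $d$.

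Let $D'$ be an independent copy of $D$ given $\sigma$. Since both are integers,

$$
\operatorname{Var}(D\mid\sigma)=\frac12\mathbb E[(D-D')^2\mid\sigma]\ge\frac12\Pr(D\ne D'\mid\sigma)\ge\frac18 .
$$

The law of total variance gives $\operatorname{Var}(D)\ge1/8$. ∎

### A.3 Proof of Lemma 3

We first consider observing part of the table directly.

**Lemma 4.** *For a fixed set $T\subseteq[m]$, the laws of $(G,(w_j)_{j\in T})$ under a planted table and under a uniform table are within total variation distance $2k^2|T|/n$.*

*Proof.* Form a bipartite multigraph on $T$ and $[n]$, with an edge from $j$ to $v_{jl}$ for each $(j,l)\in T\times[k]$.

Suppose that it is a forest. Give each variable $v$ its label $\phi_v$, and give each slot $j$ an auxiliary independent uniform label $a_j$. Exposing the labels outward from a root of each component shows that the edge differences $e_{jl}=\phi_{v_{jl}}-a_j$ are independent and uniform in $\mathbb Z_q$. Since $w_{jl}=e_{jl}-e_{j1}$, the planted entries $(w_j)_{j\in T}$ are independent and uniform in $W$. The total variation distance is therefore at most the probability of a cycle.

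A cycle through $g\ge1$ distinct slots specifies those slots in order and two distinct positions in each. There are at most $(k^2|T|)^g$ such choices. Each requires $g$ disjoint pairs of entries of $G$ to be equal, which has probability $n^{-g}$. The case $g=1$ accounts for parallel edges.

With $x=k^2|T|/n$, the probability of a cycle is at most $\sum_{g\ge1}x^g\le2x$ when $x\le1/2$. For $x>1/2$, the claim is trivial. ∎

*Proof of Lemma 3.* For each of the $t$ draws, condition on its slot and its kind of sender. For a check sender, also condition on its position $l$. These choices are independent of $(G,w)$.

In Design II, the observations are determined by at most $t$ entries of the table. Lemma 4 bounds the distance by $2k^2t/n\le1/16$.

In Design I, the observed check senders are functions of $G$. Let $t_j$ be the number of clause draws from slot $j$. They reveal $t_j$ independent bits, each equal to $w_j$ with probability $(1+\rho)/2$. Let $Q_j^0$ and $Q_j^1$ be the two possible laws of these bits. By (4),

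$$
d_j:=\mathrm{TV}(Q_j^0,Q_j^1)\le\sqrt{1-(1-\rho^2)^{t_j}}\le\rho\sqrt{t_j}.
$$

Separating the common part of the two laws gives distributions $\bar Q_j$, $\tilde Q_j^0$, and $\tilde Q_j^1$ with

$$
Q_j^\omega=(1-d_j)\bar Q_j+d_j\tilde Q_j^\omega,\qquad\omega\in\{0,1\}.
$$

The observations can thus be generated as follows. Include each slot $j$ in a set $T$ with probability $d_j$, independently of everything else. Draw from $\tilde Q_j^{w_j}$ for $j\in T$ and from $\bar Q_j$ for $j\notin T$.

This procedure reads only $(w_j)_{j\in T}$, and Cauchy-Schwarz gives $\mathbb E|T|\le\rho\sum_j\sqrt{t_j}\le\rho\sqrt{mt}$. Apply Lemma 4 for each $T$, with $k=2$ and $m=16n$. The distance is at most

$$
\frac{8\,\mathbb E|T|}n\le32\rho\sqrt{t/n}\le\frac1{16}.
$$

In both designs, averaging over the conditioning completes the proof. ∎

### A.4 Proof of Theorem 1

There are $|\mathcal C|=mq^{k-1}+n\le9q^kn$ senders. By Lemma 1 and $q^k\ge4$, the number of states is at most $3\lfloor S/6\rfloor+21q^{k+1}n\le S$. Since $K\le SA$ and $q\le S$, there are at most $H_0$ layers. We also have $n\ge5$ and $K\ge8$.

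**(I)** Under the law $\mathbb P_0$, draw $G$ and then draw all $K$ tables independently and uniformly from $\mathcal N_G$. Under $\mathbb P_i$, replace table $i$ by a planted table.

Consider an instance drawn from $\mathbb P_i$ and a controller that chooses arm $i$ with probability at most $1/2$. Write the controller as a mixture of deterministic ones. Lemma 2 and the law of total variance give $\operatorname{Var}(D)\ge V_0+\Gamma/2$. Some Markov policy has $\operatorname{Var}(D)=V_0$. By (3), the controller's value is at most $J^*_\lambda-\lambda\gamma^2\Gamma/2$.

**(II)** Give each arm an infinite sequence of independent draws. Every query or episode uses at most one of these draws. All other transitions can be simulated from $G$ and independent randomness.

Let $t=\lfloor t_0\rfloor$. Let $E_i$ be the event that the learner either requests draw $t+1$ of arm $i$, or returns a controller that chooses arm $i$ with probability above $1/2$. The latter probability depends only on the controller, since the arm selector is the same in every instance.

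The event $E_i$ is determined by $G$, the first $t$ draws of arm $i$, the other arms' sequences, and the independent randomness. Given $G$, the last two are independent of arm $i$ and have the same law under $\mathbb P_0$ and $\mathbb P_i$. Conditioning a uniform table on $\mathcal N_G$ changes its law by at most $(2/e)^{qn}\le(2/e)^{10}<1/16$ in total variation. Lemma 3 now yields

$$
\mathbb P_i(E_i)\le\mathbb P_0(E_i)+\frac18 .
$$

**(III)** In every run, at most $N/(t+1)+1\le K/8+1$ of the events $E_i$ occur. Hence

$$
\frac1K\sum_{i=1}^K\mathbb P_i(E_i)\le\frac18+\frac1K+\frac18\le\frac38 .
$$

There is therefore an index $i$, and a fixed instance in the support of $\mathbb P_i$, for which $E_i$ has probability at most $3/8$. Outside $E_i$, the bound from Step (I) applies. ∎

## B Proofs of the Upper Bounds

In this appendix, we may take $H$ to be the actual number of layers. In particular, $H\le S$.

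### B.1 Proof of Theorem 4

We use a subadditivity property of the Hellinger distance. Inequalities of this form appear in Jayram [2009] and Foster et al. [2024]. We include a short proof.

**Lemma 5.** *Let $\mathbb P$ and $\mathbb P'$ be the trajectory laws of a deterministic Markov policy under kernels $P$ and $P'$. Put $\delta_h=d_{\mathrm H}^2(P(\cdot|s_h,a_h),P'(\cdot|s_h,a_h))$. Then*

$$
d_{\mathrm H}^2(\mathbb P,\mathbb P')\le12\,\mathbb E_{\mathbb P}\sum_{h=1}^H\delta_h .
$$

*Proof.* Work under $\mathbb P$, and let $\eta=d_{\mathrm H}^2(\mathbb P,\mathbb P')$. Define $Z_1=1$ and

$$
Z_{h+1}=Z_h\sqrt{P'(s_{h+1}|s_h,a_h)/P(s_{h+1}|s_h,a_h)}.
$$

Given the trajectory up to $s_h$, the mean of $Z_{h+1}$ is $Z_h(1-\delta_h)$. Thus $\eta=1-\mathbb EZ_{H+1}=\sum_h\mathbb E[Z_h\delta_h]$.

Let $\tau$ be the first $h\le H$ with $Z_h>6$, or $\infty$ if there is none. Let $E$ be the set of trajectories with a prefix of positive $\mathbb P$-probability at which this stopping occurs. Then $\mathbb P'(E)=\mathbb E[Z_\tau^2\mathbf 1_E]\ge36\,\mathbb P(E)$. Data processing gives

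$$
\eta\ge\frac12\Big(\sqrt{\mathbb P'(E)}-\sqrt{\mathbb P(E)}\Big)^2\ge\frac{25}{72}\mathbb P'(E).
$$

In the sum for $\eta$, the terms with $h<\tau$ contribute at most $6\,\mathbb E\sum_h\delta_h$. The remaining terms telescope to

$$
\mathbb E[(Z_\tau-Z_{H+1})\mathbf 1_E]\le\frac16\mathbb E[Z_\tau^2\mathbf 1_E]\le\frac{12}{25}\eta .
$$

Rearranging proves the lemma. ∎

*Proof of Theorem 4.* Let $\beta=S\log(N+1)+\log(8SAN)$. Before episode $t$, let $\nu_t(s,a)$ be the number of visits to $(s,a)$, and let $\hat P_t$ be the empirical kernel. Let $\mathcal P_t$ be the compact set of kernels $P'$ that are admissible in the sense of Section 2.1 and satisfy

$$
d_{\mathrm H}^2\big(\hat P_t(\cdot|s,a),P'(\cdot|s,a)\big)\le\frac{\beta}{2\nu_t(s,a)}\quad\text{whenever }\nu_t(s,a)\ge1 .
$$

The learner chooses a deterministic Markov policy $\pi_t$ and a kernel $P_t\in\mathcal P_t$ that jointly maximize $J_\lambda(\pi_t;P_t)$. If $\mathcal P_t$ is empty, it chooses $\pi_t$ arbitrarily. It runs $\pi_t$ for one episode. After $N$ episodes, it returns $\pi_z$ for a uniform $z\in[N]$.

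The empirical law of $\nu$ independent draws from a distribution $p$ on at most $S$ points satisfies $\Pr(\mathrm{KL}(\hat p\,\|\,p)>\beta/\nu)\le(\nu+1)^Se^{-\beta}$ [Cover and Thomas, 2006, Theorem 11.2.1]. Take a union bound over state-action pairs and over $\nu\le N$. By (4), with probability at least $7/8$, we have $P\in\mathcal P_t$ for all $t$.

Suppose that $P\in\mathcal P_t$. The triangle inequality for $d_{\mathrm H}$ gives

$$
d_{\mathrm H}^2\big(P(\cdot|s,a),P_t(\cdot|s,a)\big)\le\frac{4\beta}{\nu_t(s,a)+1},
$$

and this bound is trivial for unvisited pairs. By the choice of $(\pi_t,P_t)$,

$$
0\le\Delta_t:=J^*_\lambda-J_\lambda(\pi_t;P)\le J_\lambda(\pi_t;P_t)-J_\lambda(\pi_t;P).
$$

Each $u_y(R)$ lies in $[-\lambda,1]$. By (1), the last difference is at most $2\lambda$ times the total variation distance between the two trajectory laws. Equation (4) and Lemma 5 give

$$
\Delta_t^2\le384\lambda^2\beta\;\mathbb E_t\sum_{h=1}^H\frac1{\nu_t(s_h,a_h)+1},
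$$

where $\mathbb E_t$ averages over episode $t$ given the past.

A pair is visited at most once per episode. Over all $N$ episodes, the reciprocals above therefore sum to at most $SA(1+\log N)$. Markov's inequality, applied to $\Delta_z^2\mathbf 1\{P\in\mathcal P_z\}$, yields

$$
\Pr(\Delta_z>\varepsilon)\le\frac18+\frac{384\lambda^2\beta SA(1+\log N)}{N\varepsilon^2}.
$$

This is at most $1/4$ for the stated $N$ and a large enough $C$. ∎

### B.2 Proof of Theorem 5

**Lemma 6.** *Let $f$ be the maximum of finitely many affine functions with slopes in $[0,2\lambda]$. For every integer $L\ge1$, there are at most $2L$ of them whose maximum is at least $f-2\lambda/L^2$ on $[-1,1]$.*

*Proof.* Cut $[-1,1]$ into $L$ equal parts. Cut it also where the right derivative of $f$ first reaches or exceeds $2\lambda i/L$, for $i=1,\dots,L-1$. This gives fewer than $2L$ intervals. Each has length at most $2/L$, and the subgradients in its interior differ by at most $2\lambda/L$. For each interval, keep an affine function that equals $f$ at the midpoint. Its error on that interval is at most $(1/L)(2\lambda/L)$. ∎

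*Proof of Theorem 5.* Let $L=M/2$, so that $2\lambda/L^2\le\varepsilon/(2H)$. Let $\hat P$ be the empirical kernel from $B$ queries per pair.

**(I) The algorithm.** We work backward and keep at most $M$ *plans* at each state. The terminal state has one empty plan, with return zero. A plan $p$ at state $s$ consists of an action $a$ and a kept plan $p(s')$ for each state $s'$ in the next layer.

Let $\mu_p$ and $\xi_p$ be the first two moments of the return of $p$ under $\hat P$. They lie in $[0,1]$ because the support of $\hat P$ is contained in that of $P$. For real $x$, define

$$
g_p(x)=\mu_p-\lambda(\xi_p-2x\mu_p+x^2),\qquad \hat V(s,x)=\max_{p\text{ kept at }s}g_p(x).
$$

With $r=r(s,a)$, the identity $u_x(r+R')=r+u_{x-r}(R')$ gives

$$
g_p(x)=r+\sum_{s'}\hat P(s'|s,a)\,g_{p(s')}(x-r). \tag{6}
$$

For real $x'$, the *greedy map* at $x'$ assigns to each next state a kept plan that maximizes $g_p(x')$. Ties are broken toward larger $\mu_p$ and then by a fixed order. The function $g_p(x')+\lambda x'^2$ is affine with slope $2\lambda\mu_p$. The choice at each next state therefore changes at most $M-1$ times as $x'$ increases, and there are at most $SM$ greedy maps.

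The candidate plans at $s$ are all pairs of an action and a greedy map. Apply Lemma 6 to their functions $g_p(x)+\lambda x^2$, and keep the selected plans. By (6), for all $a$ and all $x\in[-1,1]$,

$$
\hat V(s,x)\ge r(s,a)+\sum_{s'}\hat P(s'|s,a)\,\hat V\big(s',x-r(s,a)\big)-\frac\varepsilon{2H}. \tag{7}
$$

Choose $\hat y\in[0,1]$ and a kept plan $p_1$ at $s_1$ that maximize $g_{p_1}(\hat y)$. The controller $\hat\pi$ starts with $p_1$, takes the action of its current plan $p$, and switches to $p(s')$ on reaching $s'$. It only needs to remember the index of its plan among those kept at the current state. Hence $\hat\pi\in\Pi_M$.

**(II) Concentration.** The kept plans, moments, and greedy maps of layer $h+1$ are independent of the queries made in layer $h$. Apply Hoeffding's inequality to both moments, for each state-action pair and each greedy map. With probability at least $1-\delta$, all of these empirical averages are within $\varepsilon/(16\lambda H)$ of their means under $P$.

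Since $1+3\lambda\le4\lambda$, on this event every greedy map $p(\cdot)$ satisfies

$$
\Big|\sum_{s'}(\hat P-P)(s'|s,a)\,g_{p(s')}(x)\Big|\le\frac\varepsilon{4H}\quad\text{for all }x\in[-1,1]. \tag{8}
$$

**(III) Comparison.** Fix any history-dependent policy $\pi$ and any $y\in[0,1]$. Along a trajectory, set $x_h=y-\sum_{j<h}r(s_j,a_j)\in[-1,1]$. At termination, $\hat V(s^*,x_{H+1})=-\lambda(y-R)^2$. Summing (7) over the layers and using (8) gives

$$
\hat V(s_1,y)\ge\mathbb E_\pi[u_y(R)]-\frac{3\varepsilon}4 .
$$

Similarly, summing (6) along a trajectory of $\hat\pi$, starting from $x_1=\hat y$, and using (8) gives

$$
\mathbb E_{\hat\pi}[u_{\hat y}(R)]\ge g_{p_1}(\hat y)-\frac\varepsilon4\ge\hat V(s_1,y)-\frac\varepsilon4 .
$$

Combine the two inequalities and maximize over $y$. By (1), $J_\lambda(\hat\pi)\ge J_\lambda(\pi)-\varepsilon$. ∎

### B.3 Proof of Proposition 1

We use block coordinate ascent with one block per layer, in the spirit of Bagnell et al. [2003]. Start from any deterministic Markov policy $\pi$, and run at most $T=\lceil10\lambda/\varepsilon\rceil+1$ rounds.

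In each round and for each layer $h$, collect $B_h$ fresh episodes that follow $\pi$ except for a uniform action in layer $h$. For a deterministic rule $d$ on $\mathcal S_h$, let $\pi^d$ be $\pi$ with that layer replaced by $d$. The variables

$$
A\,\mathbf 1\{a_h=d(s_h)\}\,R\qquad\text{and}\qquad A\,\mathbf 1\{a_h=d(s_h)\}\,R^2
$$

are unbiased for the two return moments of $\pi^d$. They lie in $[0,A]$ and have second moments at most $A$.

Take

$$
B_h=\Big\lceil\frac{CA\lambda^2}{\varepsilon^2}\big(|\mathcal S_h|\log A+\log(16HT)\big)\Big\rceil .
$$

Apply Bernstein's inequality and a union bound over rounds, layers, and the $A^{|\mathcal S_h|}$ rules. With probability at least $3/4$, all moment estimates have error at most $\varepsilon/(20\lambda)$. After clipping them to $[0,1]$, the resulting estimates of $J_\lambda(\pi^d)$ have error at most $\varepsilon/5$.

If some replacement has an estimated gain above $3\varepsilon/5$ over the current rule in its layer, adopt one such replacement. Otherwise stop.

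Each adopted change gains more than $\varepsilon/5$, and $J_\lambda$ has range at most $2\lambda$. The procedure therefore stops within $T$ rounds. At that point no deterministic replacement gains more than $\varepsilon$. By convexity, neither does a randomized one.

Since $H\le S$, the number of episodes is at most $T\sum_hB_h\le C\lambda^3SA\varepsilon^{-3}\log(2SA\lambda/\varepsilon)$. ∎
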